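# A Rate–Distortion Approach to Instance-Optimal Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Urtasun and Zemel bounded the generalization error of graph neural networks (GNNs) through the maximum node degree and the norms of the weights, and asked which other graph statistics matter. We answer this question for GNNs that are constrained only by the Lipschitz constants of their layers. The governing statistic is a distortion–rate function $\Gamma$ of the random walk along which features propagate. For **every** collection of $m$ graphs, the largest Rademacher complexity over node features in the unit ball of $\mathbb R^{h_0}$ is

$$\Theta\!\left(\frac{\Gamma(\Theta(t))}{\sqrt t}\right),\qquad t=\max\Big\{1,\frac{\log m}{h_0}\Big\},$$

provided that $h_0\ge d\log(d\log m)$, where $d-1$ bounds the degrees. The constants do not depend on the graphs, the depth or the width. We prove this for mean aggregation, and extend it to sum aggregation on regular graphs, to contractive message passing (with a constant depending on the contraction factor), and to any nonnegative propagation matrix on a fixed graph. The lower bound applies to all learning algorithms. As a consequence, 4-regular graphs that have the same degree-based and spectral-norm-based bounds can require polynomially, quasi-polynomially or exponentially many samples.

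## 1 Introduction

GNNs compute node representations by repeatedly combining those of neighboring nodes (Kipf & Welling, 2017). Since the graph decides which inputs are combined, it should also affect how much data is needed. Liao et al. (2021) made this quantitative by extending the PAC-Bayes analysis of Neyshabur et al. (2018) to graph convolutional networks (GCNs) and message passing GNNs (MPGNNs). In their bounds, as in that of Garg et al. (2020), the graph enters through its maximum degree. Their first open problem asks whether other statistics play a role.

Later work replaced the degree by the spectral norm of the propagation matrix (Ju et al., 2023) or by weighted walk counts (Yi, 2026). These quantities measure how much propagation amplifies a signal, and they coincide on all regular graphs of a given degree. Moreover, a statistic that appears in an upper bound need not govern generalization. To show that it does, one needs a matching lower bound on each graph.

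In this paper, we prove such matching bounds. We retain the hypothesis that each layer has a bounded Lipschitz constant, as certified by spectral norms, and we drop all restrictions on width and Frobenius norms. Let $p_v$ be the total weight of the walks that carry the feature of node $v$ to a given output node. Our statistic is

$$\Gamma_p(s)=\min\Big\{\sum_v p_v e^{-s_v}\;:\;s_v\ge0,\ \sum_v s_v\le s\Big\},\tag{1}$$

averaged over output nodes. It measures the influence that remains unresolved when a budget $s$ is spent on describing node features. Its value at zero is the walk count. Its decay records how widely the walks spread, and determines the learning rate.

The proofs have two main ingredients. For the upper bound, we partition the inputs into a few cells, on each of which every network has an image of small Gaussian width. A maximal inequality for reversible Markov chains makes the number of cells independent of depth. For the lower bound, we write a code into the node features that can be read under every walk distribution simultaneously.

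Section 2 fixes the setting. Section 3 states the bounds and compares them with earlier work. Section 4 evaluates them on examples, and Section 5 discusses limitations. Full proofs are in the appendix.

## 2 Background

### 2.1 Analysis Setup

A sample consists of a graph $G$ with $n$ nodes and adjacency matrix $A$, features $X\in\mathbb R^{n\times h_0}$, and a label $y$. The size $n$ may vary between samples. We assume the following.

- **A1.** The training set $S$ consists of $m$ i.i.d. samples from a distribution $\mathcal D$.
- **A2.** Each row of $X$ has Euclidean norm at most $B$.
- **A3.** Graphs are simple and undirected, with degrees at most $d-1$.

Throughout, $m\ge16$, $d\ge2$ and $h_0\ge2$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\log^+x=\max\{0,\log x\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Set

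$$t=\max\Big\{1,\frac{\log m}{h_0}\Big\},\qquad h_*=h_0+d\log(d\log m).$$

### 2.2 Graph Neural Networks (GNNs)

Fix a number $l\ge1$ of propagation steps, gains $\alpha_0,\dots,\alpha_l\ge0$ that are not all zero, and a rule assigning a nonnegative $n\times n$ matrix $P$ to each graph. A *network* is

$$H_0=\phi_0\big(\alpha_0\chi_0(X)\big),\qquad H_k=\phi_k\big(\alpha_k\chi_k(X)+\rho_k(PH_{k-1})\big),\qquad f(X,G)=\frac1n\sum_{r}H_l[r,:].\tag{2}$$

The maps $\chi_k,\rho_k,\phi_k$ act on rows. They are arbitrary 1-Lipschitz maps between finite-dimensional Euclidean spaces that send $0$ to $0$. Let $\mathcal F$ be the class of networks with scalar output. Its *influence matrix* is

$$\Pi=\sum_{k=0}^l\alpha_kP^{\,l-k}.$$

**GCNs.** Let $\tilde A=I+A$, with degree matrix $D$. The ReLU GCN of Liao et al. has the form (2) with $P=D^{-1/2}\tilde AD^{-1/2}$, with $\alpha_0=\prod_i\|W_i\|_2$, and with all other gains zero. By *mean aggregation* we mean $P=D^{-1}\tilde A$. The two matrices agree on regular graphs.

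**MPGNNs.** Their MPGNN iterates $H\mapsto\phi(XW_1+\rho(Ag(H))W_2)$ and then applies a readout matrix $W_{\rm out}$. Rescaling the states puts it in the form (2) with $P=\mathcal CA$ and all gains equal to $C_\phi\|W_1\|_2\|W_{\rm out}\|_2$. Here $C_\phi,C_\rho,C_g$ are the Lipschitz constants of the activations, and $\mathcal C=C_\phi C_\rho C_g\|W_2\|_2$ is the percolation complexity.

**Margin loss.** For a network with $K$ outputs, $L_{\mathcal D,\gamma}(f)$ is the probability that $f[y]\le\gamma+\max_{j\ne y}f[j]$, and $L_{S,\gamma}(f)$ is its empirical version.

### 2.3 Background of Rademacher Analysis

For graphs $G_1,\dots,G_m$ and independent uniform signs $\varepsilon_i$, define

$$\mathcal R=\mathcal R(G_1,\dots,G_m)=\sup_{X_1,\dots,X_m}\ \mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_if(X_i,G_i).$$

For fixed $\gamma>0$, with probability at least $1-\delta$, all networks with $K$ outputs satisfy

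$$L_{\mathcal D,0}(f)\le L_{S,\gamma}(f)+\frac{4K}{\gamma}\mathcal R+3\sqrt{\frac{\log(2/\delta)}{2m}},\tag{3}$$

where $\mathcal R$ is evaluated on the training graphs. This follows from the empirical Rademacher bound (Mohri et al., 2018, Theorem 3.3) and the vector contraction inequality (Maurer, 2016), applied to the ramp loss, which is $(\sqrt2/\gamma)$-Lipschitz in the output.

ReLU multilayer perceptrons (MLPs) whose weight matrices have spectral norm at most one are dense in the 1-Lipschitz maps, uniformly on compact sets (Goujon, 2026). Hence $\mathcal R$ is unchanged if every map in (2) is required to be such an MLP. Our proofs do not use this fact.

The *Gaussian width* of a bounded set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. We use the following facts (Vershynin, 2018, Chapter 7).

- **(W1)** We have $w(T+T')=w(T)+w(T')$, and $w(a\operatorname{conv}T)=a\,w(T)$ for $a\ge0$.
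- **(W2)** A subset of a ball of radius $R$ in $\mathbb R^{h_0}$ has Gaussian width at most $R\sqrt{h_0}$.
- **(W3)** If $\phi$ is 1-Lipschitz, then $w(\phi(T))\le w(T)$, by the Sudakov–Fernique inequality.

## 3 Generalization Bounds

With $\Gamma_p$ as in (1), define the *walk distortion* of a graph and of a collection of graphs by

$$\Gamma_G(s)=\frac1n\sum_r\Gamma_{\Pi[r,:]}(s),\qquad\bar\Gamma(s)=\frac1m\sum_{i=1}^m\Gamma_{G_i}(s).$$

Problem (1) is solved by reverse water-filling (Cover & Thomas, 2006). One takes $s_v=\log^+(p_v/\theta)$, with $\theta$ chosen to use the whole budget, so $\Gamma_G$ is easy to compute. The function $\Gamma_p$ is nonincreasing, and

$$e^{-s}|p|_1\le\Gamma_p(s)\le|p|_1.\tag{4}$$

### 3.1 Bounds of GCNs

A *rooted input* is a triple $z=(X,G,r)$, where $r$ is a node. Its influence vector is $p=\Pi[r,:]$. For a network $F$ with any output dimension, we write $F(z)=H_l[r,:]$.

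**Lemma 3.1 (Localization).** *Consider mean aggregation, and let $s=\log m/(2000h_*)$. The rooted inputs can be partitioned into at most $m^{1/4}$ cells with the following property. For every cell $E$, every network $F$, and the influence vector $p$ of any member of $E$,*

$$w(F(E))\le9B\sqrt{h_0}\;\Gamma_p(s).$$

A cell records the feature of each influential node $v$ to precision about $Be^{-s_v}$. It also records a small subgraph that contains most of the walks ending at those nodes. By (W1)–(W3), the remaining uncertainty passes through the network as it would through a linear one.

The converse holds for every propagation rule.

**Lemma 3.2 (Shattering).** *Every graph $G$ has feature matrices $X_G^1,\dots,X_G^{2m}$ with the following property. For each $y\in\{\pm1\}^{2m}$, a single $f\in\mathcal F$ satisfies*

$$y_j\,f(X_G^j,G)\ \ge\ \gamma_G:=c\,B\,t^{-3/h_0}\,\frac{\Gamma_G(200t)}{\sqrt t}\qquad\text{for all $G$ and all $j$.}$$

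*Its node states have dimension at most $400\max\{h_0,\log m\}$.*

We assign $O(t)$ identifiers to the nodes at random, and attach one symbol of a codeword to each identifier. An output node sees these symbols with weights that depend on its position in the graph. We choose the code to separate its words under all weights, and show that the random identifiers preserve $\Gamma$ up to constants.

The two lemmas give our main result.

**Theorem 3.3 (GCN Generalization Bound).** *Consider mean aggregation, with any depth and any gains.*

*(i) For all graphs $G_1,\dots,G_m$,*

$$c\,B\,t^{-3/h_0}\,\frac{\bar\Gamma(Ct)}{\sqrt t}\ \le\ \mathcal R\ \le\ C\,B\,\frac{\bar\Gamma(c\log m/h_*)}{\sqrt t}.\tag{5}$$

*In particular, if $h_0\ge d\log(d\log m)$, then*

$$c\,B\,\frac{\bar\Gamma(Ct)}{\sqrt t}\ \le\ \mathcal R\ \le\ C\,B\,\frac{\bar\Gamma(ct)}{\sqrt t}.\tag{6}$$

*(ii) For every $\mathcal D$ and $\gamma>0$, with probability at least $1-\delta$, all networks with $K$ outputs satisfy*

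$$L_{\mathcal D,0}(f)\le L_{S,\gamma}(f)+\frac{CKB\,\bar\Gamma(c\log m/h_*)}{\gamma\sqrt t}+3\sqrt{\frac{\log(2/\delta)}{2m}},$$

*where $\bar\Gamma$ is computed on the training graphs.*

*(iii) For every distribution $\nu$ on graphs and every learning algorithm, there is a distribution with graph marginal $\nu$ and labels $\pm1$ such that some $f\in\mathcal F$ has $yf(X,G)\ge\gamma_G$ almost surely, while the algorithm has expected error at least $1/4$ after $m$ samples.*

*For the ReLU GCN with symmetric normalization, the upper bounds in (i) and (ii) hold with an extra factor $\sqrt d$, where $\Gamma$ is still computed from $D^{-1}\tilde A$.*

In (5), the depth enters only through $\Gamma$. Outside $\Gamma$, the degree appears only as an addition to the feature dimension. This addition reflects the information carried by the edges themselves, and it is necessary up to logarithms.

**Proposition 3.4.** *Suppose that the upper bound in (5) holds for all graphs with some $h'(h_0,d)$ in place of $h_*$. Then $h'(h_0,d)\ge cd/\log d$ for all sufficiently large odd $d$.*

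### 3.2 Bounds of MPGNNs

For the MPGNN, $\Pi$ is a multiple of $\sum_{k\le l}(\mathcal CA)^k$. The geometric series in the bound of Liao et al. is an upper estimate for the row sums of this matrix. The sharp rate depends on the rows themselves.

**Theorem 3.5 (MPGNN Generalization Bound).** *The lower bound in (5) and part (iii) of Theorem 3.3 hold for every propagation rule. The upper bound in (5), the estimate (6) and part (ii) hold in each of the following settings.*

1. *$P=\mathcal CA$ for any $\mathcal C>0$, and all graphs are $(d-1)$-regular.*
2. *$P=\mathcal CA$ with $(d-1)\mathcal C<1$, the gains are equal, and the graphs are arbitrary. The upper bounds are then multiplied by $1/(1-(d-1)\mathcal C)$.*
3. *All samples share one graph, and $P$ is any nonnegative matrix. Here $h_*$ may be replaced by $h_0$, and (6) requires only $h_0\ge\log\log m$.*

The proof changes only the subgraph recorded by a cell. In the contractive case, the influential nodes and the root suffice. For a fixed graph, no edges need to be recorded.

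### 3.3 Comparison with Other Bounds

#### 3.3.1 Comparison with Existing GNN Generalization Bounds

| Bound | Dependence on the graph | Needs bounded width or Frobenius norms |
|---|---|---|
| Garg et al. (2020), Liao et al. (2021) | maximum degree | yes |
| Ju et al. (2023) | spectral norm of $P$ | yes |
| Yi (2026), spatial bound | norm of $P^l\mathbf 1$ | yes |
| Levie (2023), Rauchwerger et al. (2024) | covering number of the input space | no |
| Theorems 3.3 and 3.5 | walk distortion, from above and below | no |

The first three rows concern smaller classes and decay as $m^{-1/2}$. They remain preferable when the network is small relative to the sample.

The covering approach also treats Lipschitz networks of unbounded size. Levie (2023) gives a doubly exponential covering bound for aggregation normalized by graph size, and Rauchwerger et al. (2024) obtain finite covers by compactness. See also Vasileiou et al. (2024) and Amran et al. (2026). We know of no earlier bound for this class that is matched from below on every graph.

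The closest work is that of Kozdoba & Mannor (2026), who study an axiomatically defined class of functions of a weighted multiset. They bound its generalization gap through the weight left outside the $k$ heaviest elements. They also construct distributions that match their rates, up to constants in the exponent, for exactly sparse and for exponentially decaying weights. The idea that the decay of influence controls complexity appears there, and in the entropy estimates of Pan et al. (2024) for fading-memory systems. Our theorems concern networks of any depth on varying graphs, and are two-sided for every pattern of decay. They also identify the factor $t^{-1/2}$, which makes the complexity small even when almost all of the weight lies in the tail.

Several tools have earlier sources. Xu et al. (2018) related influence in GNNs to random walks, and Giryes et al. (2016) followed Gaussian width through random networks. Random node identifiers are familiar from work on expressivity (Abboud et al., 2021). Our code uses the product-distance criterion from fading channels (Tavildar & Viswanath, 2006), and our decoder is a distance-based classifier (von Luxburg & Bousquet, 2004). Our use of Starr's maximal inequality is modeled on Basu et al. (2017).

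#### 3.3.2 Connections with Existing Bounds of MLPs

On a single-node graph, $\Gamma(s)=e^{-s}\Gamma(0)$. Then (6) gives $m^{-\Theta(1/h_0)}$, the classical rate for Lipschitz functions on a ball (von Luxburg & Bousquet, 2004).

If $p$ is the uniform distribution on $N$ nodes, then $\Gamma_p(s)=e^{-s/N}$. For $t\le N$ the rate is $t^{-1/2}$, whatever the value of $N$. Beyond that point it acquires the factor $m^{-\Theta(1/(Nh_0))}$, as for an MLP with $Nh_0$ inputs.

## 4 Examples

We first compare three 4-regular graphs: the clique $K_5$, a square torus of side greater than $2l+1$, and a graph of girth greater than $2l+1$. They have the same degree, the same $\|A\|_2$, and the same number of walks of each length from every node.

**Proposition 4.1.** *Let $P=\mathcal CA$ with $0<\mathcal C<1/4$, and let all gains equal one. Let $\zeta$ be the smaller root of $3\mathcal C\zeta^2-\zeta+\mathcal C=0$, and put $\beta=\log_3(1/\zeta)>1$. In the limit $l\to\infty$, the following estimates hold for $s\ge1$ and $h_0\le\log m\le e^{h_0}$, up to constants depending only on $\mathcal C$.*

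| Graph | $\Gamma_G(s)$ | $\mathcal R(G,\dots,G)/B$ |
|---|---|---|
| clique | $e^{-\Theta(s)}$ | $m^{-\Theta(1/h_0)}$ |
| torus | $e^{-\Theta(s^{1/3})}$ | $\exp\big(-\Theta((\log m/h_0)^{1/3})\big)$ |
| large girth | $s^{1-\beta}$ | $(h_0/\log m)^{\beta-1/2}$ |

Within this range, reaching $\mathcal R\le\epsilon B$ for small $\epsilon$ takes $\log m$ of order

$$h_0\log(1/\epsilon),\qquad h_0\log^3(1/\epsilon),\qquad h_0\,\epsilon^{-2/(2\beta-1)},$$

respectively. The last exponent tends to $2$ as $\mathcal C$ approaches the contraction threshold $1/4$.

The degree can even order graphs incorrectly. Take mean aggregation with $\Pi=P^l$. On the clique $K_N$, we have $\Gamma_G(s)=e^{-s/N}$ at every depth. On a 3-regular graph of girth greater than $2l+1$, the entries of $P^l$ are at most $\lambda^l$, where $\lambda=(1+2\sqrt2)/4<1$. This holds because the adjacency operator of the 3-regular tree has norm $2\sqrt2$ (Kesten, 1959). Jensen's inequality then gives $\Gamma_G(s)\ge e^{-s\lambda^l}$. Once $l$ is a large multiple of $\log N$, the graph of degree three is the harder one.

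## 5 Discussion

For GNNs controlled only by the Lipschitz constants of their layers, one computable statistic determines the Rademacher complexity on each collection of graphs. It measures how widely walks spread as well as how many there are.

The results have limitations. The rates are nonparametric, so the bounds become small only when $m$ is exponential in $h_0$. The lower bound shows that this is unavoidable for the class considered. That bound uses worst-case features and large maps before and after propagation, and we do not claim it for GCNs with one weight matrix per step. The constants inside $\Gamma$ also mean that we determine the logarithm of the sample complexity only up to constant factors.

Three questions remain open. (1) What is the sharp rate for sum aggregation above the contraction threshold, when the graphs are irregular and vary between samples? (2) What replaces (6) when the features are too low-dimensional to carry identifiers? (3) Does the walk distortion also predict the behavior of networks trained by gradient descent?

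## A Appendix

### A.1 Gaussian Results

The following lemma is a form of Sudakov minoration.

**Lemma A.1.** *Let $N\ge2$, let $\xi_1,\dots,\xi_N$ be orthonormal, and let $x_1,\dots,x_N$ be vectors in the same space. Then*

$$\sum_i\langle\xi_i,x_i\rangle\le\frac{CN\,w(\{x_1,\dots,x_N\})}{\sqrt{\log N}}+\sqrt N\max_i|x_i|.$$

*Proof.* Let $g$ be standard Gaussian, $g_i=\langle g,\xi_i\rangle$ and $I=\arg\max_ig_i$. Put $a=\mathbb E\max_ig_i\ge c\sqrt{\log N}$. By symmetry, $\mathbb E[g_i\mathbf 1_{I=i}]=a/N$.

The sum $\sum_jg_j$ is independent of the differences $g_i-g_j$, and hence of $I$. So $\mathbb E[g_j\mathbf 1_{I=i}]=-a/(N(N-1))$ for $j\ne i$. The component of $g$ orthogonal to all the $\xi_j$ is also independent of $I$. With $\bar\xi=N^{-1}\sum_j\xi_j$, we obtain

$$\mathbb E[g\,\mathbf 1_{I=i}]=\frac a{N-1}(\xi_i-\bar\xi).$$

Therefore

$$w(\{x_1,\dots,x_N\})\ge\mathbb E\langle g,x_I\rangle=\frac a{N-1}\sum_i\langle\xi_i-\bar\xi,x_i\rangle.$$

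The claim follows because $|\bar\xi|=N^{-1/2}$. ∎

### A.2 Graph Results

**Lemma A.2.** *Let $Q$ be the transition matrix of simple random walk $(Y_i)$ on a finite graph with degrees between $1$ and $d$. Loops are allowed and count once toward the degree. Every node set $U_0$ lies in a set $U'$ with $\sum_{v\in U'}\deg v\le32d|U_0|$ such that, for every starting node and every finite random time $J$ independent of the walk,*

$$\mathbb P(Y_i\notin U'\text{ for some }i\le J)\le2\,\mathbb P(Y_J\notin U_0).$$

*Proof.* Put $\|u\|^2=\sum_v\deg(v)\,u(v)^2$. The chain is reversible with respect to the degrees. Starr's maximal inequality for reversible chains (Starr, 1966; see Basu et al., 2017), applied on each component, states that

$$\Big\|\sup_{k\ge0}|Q^{2k}u|\Big\|\le2\|u\|.$$

Let $u=\mathbf 1_{U_0}$ and $u^*=\sup_{k\ge0}Q^ku$. Applying the inequality to $u$ and to $Qu$ gives

$$\|u^*\|^2\le4\|u\|^2+4\|Qu\|^2\le8d|U_0|.$$

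The set $U'=\{u^*>1/2\}$ contains $U_0$, and has the required total degree by Markov's inequality.

Let $\tau$ be the first time that the walk is outside $U'$. Given $\tau$, $J$ and $Y_\tau$ with $\tau\le J$, the probability that $Y_J\in U_0$ is $(Q^{J-\tau}u)(Y_\tau)\le1/2$. Hence $\mathbb P(Y_J\notin U_0)\ge\frac12\mathbb P(\tau\le J)$. ∎

**Lemma A.3.** *Let $s\ge1$ be an integer and $q=16s$. Give the nodes independent uniform identifiers $a(v)\in\{1,\dots,q\}$. For a nonnegative vector $p$, put $\mu_a=\sum_{v:a(v)=a}p_v$. Then*

$$\mathbb E\,\Gamma_\mu(s)\ge\tfrac18\Gamma_p(8s).$$

*Proof.* Assume $p\ne0$, and define

$$\Phi(x)=\min_{\sigma\ge0}(xe^{-\sigma}+\sigma)=\min\{x,1\}+\log^+x.$$

By continuity, there is $\theta>0$ such that the numbers $x_v=p_v/\theta$ satisfy $\sum_v\Phi(x_v)=8s$. The allocation $s_v=\log^+x_v$ shows that

$$\Gamma_p(8s)\le\theta\sum_v\min\{x_v,1\}\le8s\theta.\tag{7}$$

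The definition of $\Phi$ as a minimum gives

$$\Gamma_\mu(s)\ge\theta\Big(\sum_a\Phi(\mu_a/\theta)-s\Big).\tag{8}$$

Call $v$ *good* if $\sum_{u\ne v:\,a(u)=a(v)}\min\{x_u,1\}<1$. This sum has expectation at most $8s/q=1/2$, so $v$ is good with probability at least $1/2$. We claim that, for each $a$,

$$\Phi(\mu_a/\theta)\ge\frac12\sum_{v\text{ good}:\,a(v)=a}\Phi(x_v).$$

If at most one good node has identifier $a$, this follows from monotonicity of $\Phi$. If at least two do, then all nodes with this identifier have $x_v<1$, and their total $\mu_a/\theta$ is less than $2$. The claim then follows from $\Phi(x_v)=x_v$ and from $\Phi(x)\ge x/2$ on $[0,2]$.

Summing over $a$ gives $\mathbb E\sum_a\Phi(\mu_a/\theta)\ge2s$. By (8) and (7), $\mathbb E\,\Gamma_\mu(s)\ge s\theta\ge\Gamma_p(8s)/8$. ∎

### A.3 Upper Bounds for GCNs and MPGNNs

We treat three cases together.

- **Walk case.** Here $P=bQ$, with $Q$ as in Lemma A.2 and a common $b>0$. This covers mean aggregation and setting 1 of Theorem 3.5. Put $\kappa=1$.
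- **Contractive case.** This is setting 2. Put $b=(d-1)\mathcal C$ and $\kappa=1/(1-b)$, and let $\alpha$ be the common gain.
- **Fixed case.** The graph and the root are both fixed. Put $\kappa=1$, and read $h_*$ as $h_0$.

In the first two cases, the rows of $P$ sum to at most $b$, and we define $M_k=\sum_{j\le k}\alpha_jb^{k-j}$ and $M=M_l$. In the fixed case, let $M=|p|_1$. In the walk case $|p|_1=M$, and in the contractive case $\alpha\le|p|_1\le M\le\kappa\alpha$. Induction on the layers gives $|F(z)|\le B|p|_1$. Together with (4), this shows that in all cases

$$|F(z)|\le BM,\qquad M\le\kappa e^s\,\Gamma_p(s).\tag{9}$$

**Proof of Lemma 3.1.** We prove it in all three cases, with the bound $9\kappa B\sqrt{h_0}\,\Gamma_p(s)$.

*Step 1: unconstrained states.* In the first two cases, let $T_k$ consist of $0$ and all rows of $H_k$ over all inputs. Every row of $PH_{k-1}$ lies in $b\operatorname{conv}T_{k-1}$. By (W1)–(W3),

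$$w(T_k)\le\alpha_kB\sqrt{h_0}+b\,w(T_{k-1}),$$

with the last term absent for $k=0$. Hence

$$w(T_k)\le B\sqrt{h_0}\,M_k.\tag{10}$$

If $s<1$, then (9) and (10) show that a single cell suffices. So assume $s\ge1$ in these two cases.

*Step 2: recording features.* Given a rooted input, choose an optimal allocation $(s_v)$ in (1), depending only on the rooted graph. Put $j_v=\lfloor s_v\rfloor$ and $U_0=\{v:j_v\ge1\}$. Then

$$|U_0|\le\sum_vj_v\le s,\qquad\sum_{v\notin U_0}p_v\le\sum_vp_ve^{-j_v}\le e\,\Gamma_p(s).\tag{11}$$

For each $j\ge1$, fix a $Be^{-j}$-net of the feature ball with at most $(3e^j)^{h_0}\le e^{3jh_0}$ points. For $v\in U_0$, record a point of the $j_v$-th net nearest to $X[v,:]$. Given the numbers $j_v$, there are at most $e^{3h_0s}$ such records.

In the fixed case, these records define the cells, and $e^{3h_0s}\le m^{1/4}$. There we let $U$ be the set of all nodes.

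*Step 3: recording edges.* In the walk case, let $U=U'\cup\{r\}$, with $U'$ from Lemma A.2. In the contractive case, let $U=U_0\cup\{r\}$. In both cases, the size of $U$ and its total degree are at most $V=\lfloor33ds\rfloor$.

Number the nodes of $U$, starting with $r$. For each of them, list the numbers of its neighbors, write a special symbol for each neighbor outside $U$, and end with a separator. Then list each $v\in U_0$ exactly $j_v$ times. This is a word of length at most $3V$ over at most $V+2$ symbols.

A cell consists of the inputs with the same word and the same net points. The logarithm of the number of cells is at most

$$3V\log(V+3)+3h_0s\le99ds\log(36ds)+3h_0s\le500sh_*=\tfrac14\log m.$$

Here we used $s\le\log m$ and $\log(d\log m)\ge1$. Under the numbering, all members of a cell share the numbers $j_v$, the entries $P[v,u]$ for $v,u\in U$, and the sums $o_v=\sum_{u\notin U}P[v,u]$ for $v\in U$.

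*Step 4: the width of a cell.* For $v\in U$, let $T_k(v)$ be the set of values of $H_k[v,:]$ over the cell. The features at $v$ lie in a ball of radius $Be^{-j_v}$. The contribution of the neighbors outside $U$ lies in $o_v\operatorname{conv}T_{k-1}$. By (W1)–(W3),

$$w(T_k(v))\le\alpha_kB\sqrt{h_0}\,e^{-j_v}+\sum_{u\in U}P[v,u]\,w(T_{k-1}(u))+o_v\,w(T_{k-1}).$$

Only the first term is present for $k=0$, and the last term is absent in the fixed case.

Fix any member of the cell, and unroll this recursion in its graph. Give each walk the product of its entries of $P$ as weight. Let $\omega_i$ be the total weight of the walks of length $i$ from $r$ that first leave $U$ at step $i$. By (10),

$$w(T_l(r))\le B\sqrt{h_0}\Big(\sum_vp_ve^{-j_v}+\Omega\Big),\qquad\Omega=\sum_{i=1}^lM_{l-i}\,\omega_i,\tag{12}$$

where $\Omega=0$ in the fixed case.

In the contractive case, $M_{l-i}\le\kappa\alpha$, and every walk counted ends outside $U_0$. Hence $\Omega\le\kappa\sum_{v\notin U_0}p_v$.

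In the walk case, let $J$ be independent of the walk from $r$, with $\mathbb P(J=i)=\alpha_{l-i}b^i/M$ for $0\le i\le l$. Then $p_v=M\,\mathbb P(Y_J=v)$ and $M_{l-i}b^i=M\,\mathbb P(J\ge i)$. If $\tau$ is the exit time from $U$, then $\omega_i=b^i\,\mathbb P(\tau=i)$. Lemma A.2 gives

$$\Omega=M\,\mathbb P(\tau\le J)\le2\sum_{v\notin U_0}p_v.$$

In every case, (11) bounds (12) by $3e\kappa B\sqrt{h_0}\,\Gamma_p(s)$, and $3e<9$. ∎

**Proof of the upper bounds in Theorems 3.3 and 3.5.** Let $s=\log m/(2000h_*)$. If $\log m\le h_0$, then $t=1$ and $\mathcal R\le B\bar\Gamma(0)\le eB\bar\Gamma(s)$. Assume now that $\log m>h_0$.

Fix rooted inputs $z_1,\dots,z_m$ with influence vectors $p^1,\dots,p^m$. Choose any scalar network $f_\varepsilon$ for each $\varepsilon\in\{\pm1\}^m$, and put $\lambda=2^{-m/2}$. We stack these networks into one. Its input maps are $x\mapsto(\lambda\chi_k^\varepsilon(x))_\varepsilon$. Its update maps are

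$$(x_\varepsilon)_\varepsilon\mapsto\big(\lambda\,\phi_k^\varepsilon(x_\varepsilon/\lambda)\big)_\varepsilon,$$

and its maps $\rho_k$ are defined in the same way. All of these are 1-Lipschitz and fix the origin. The result is a network of the form (2), with the same gains and with output $F(z)=(\lambda f_\varepsilon(z))_\varepsilon$.

The vectors $\xi_i=(\lambda\varepsilon_i)_\varepsilon$ are orthonormal, and

$$\mathbb E_\varepsilon\sum_i\varepsilon_if_\varepsilon(z_i)=\sum_i\langle\xi_i,F(z_i)\rangle.$$

Split this sum according to the cells of Lemma 3.1. By (9), a cell with at most $\sqrt m$ indices contributes at most $\sqrt m\,BM$. By Lemmas A.1 and 3.1, a cell $E$ with more indices contributes at most

$$\sqrt m\,BM+C\kappa B\sqrt{\frac{h_0}{\log m}}\sum_{i:\,z_i\in E}\Gamma_{p^i}(s).$$

There are at most $m^{1/4}$ cells. After division by $m$, the terms $\sqrt m\,BM$ total at most $BMm^{-1/4}$. By (9) and $e^s\le m^{1/8}$, this is at most $\kappa Bm^{-1/8}\min_i\Gamma_{p^i}(s)$, which is absorbed by the other term. Since the networks $f_\varepsilon$ were arbitrary,

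$$\mathbb E_\varepsilon\sup_f\frac1m\sum_i\varepsilon_if(z_i)\le\frac{C\kappa B}{\sqrt t}\cdot\frac1m\sum_i\Gamma_{p^i}(s).\tag{13}$$

The graph output $f(X_i,G_i)$ is the expectation of $f(X_i,G_i,r_i)$ over a uniform root $r_i$. Choose the roots independently, except in setting 3, where we use one common root. Moving this expectation outside the supremum and applying (13) gives $\mathcal R\le C\kappa B\,\bar\Gamma(s)/\sqrt t$. Part (ii) now follows from (3).

For the symmetrically normalized ReLU GCN, positive homogeneity shows that $D^{-1/2}H_k$ obeys the mean-aggregation recursion with features $D^{-1/2}X$. These features still satisfy A2. The output at $r$ is therefore $\sqrt{D[r,r]}\le\sqrt d$ times the output of a mean-aggregation network. By the contraction principle for Rademacher averages, (13) holds with an extra factor $\sqrt d$. ∎

### A.4 Lower Bounds for GCNs and MPGNNs

**Proof of Lemma 3.2.** Set

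$$h=\lfloor h_0/2\rfloor\ge h_0/3,\qquad s=\Big\lceil\frac{4\log(2m)}h\Big\rceil\le25t,\qquad q=16s.$$

Let $\mathbb B$ be the unit ball of $\mathbb R^h$.

*Step 1: the code.* We construct words $b_1,\dots,b_{2m}\in\mathbb B^q$ such that

$$\sum_{a=1}^q\log^+\frac1{64\,|b_j(a)-b_{j'}(a)|}\le s\qquad(j\ne j').\tag{14}$$

Fix $x'\in\mathbb B$, let $x$ be uniform in $\mathbb B$, and put $\Lambda=\log^+(1/(64|x-x'|))$. Comparing volumes gives $\mathbb P(\Lambda>u)\le64^{-h}e^{-hu}$ for $u\ge0$. Integrating this tail yields $\mathbb Ee^{h\Lambda/2}\le1+64^{-h}$.

By Markov's inequality, a uniformly random word violates (14) against a fixed word with probability at most

$$\exp(-hs/2+q\,64^{-h})\le e^{-hs/4}\le\frac1{2m}.$$

The $2m$ words can therefore be chosen one at a time. The summands in (14) form a feasible allocation in (1). Thus, for **every** nonnegative $\mu\in\mathbb R^q$,

$$\sum_a\mu_a|b_j(a)-b_{j'}(a)|\ge\frac{\Gamma_\mu(s)}{64}\qquad(j\ne j').\tag{15}$$

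*Step 2: the features.* Let $\eta=(q+1)^{-1/h}$, so that $\eta\ge(401t)^{-3/h_0}\ge c\,t^{-3/h_0}$. A maximal $\eta$-separated subset of $\mathbb B$ containing $0$ is an $\eta$-net, so it has at least $\eta^{-h}=q+1$ points. Choose nonzero points $u_1,\dots,u_q$ from it.

By Lemma A.3, averaged over roots, each graph $G$ has an assignment of identifiers $a(v)$ for which the vectors $\mu^{G,r}_a=\sum_{v:a(v)=a}\Pi[r,v]$ satisfy

$$\frac1n\sum_r\Gamma_{\mu^{G,r}}(s)\ge\tfrac18\Gamma_G(8s)\ge\tfrac18\Gamma_G(200t).\tag{16}$$

Define

$$X_G^j[v,:]=\frac B{\sqrt2}\big(u_{a(v)},\,b_j(a(v))\big),$$

with a zero appended if $h_0$ is odd. These features satisfy A2.

*Step 3: the encoder.* Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Put $\chi(0)=0$ and

$$\chi\Big(\frac B{\sqrt2}(u_a,x)\Big)=\frac{B\eta}3\,e_a\otimes(1,x)\qquad(x\in\mathbb B).$$

For two points with the same identifier, this map multiplies the distance by $\sqrt2\eta/3<1$. Any other two points of its domain are at distance at least $B\eta/\sqrt2$, while their images are at distance at most $2B\eta/3$. Hence $\chi$ is 1-Lipschitz. By Kirszbraun's theorem, it extends to a 1-Lipschitz map on $\mathbb R^{h_0}$. Its output dimension is $q(h+1)\le400th_0$.

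Take $\chi_k=\chi$ for all $k$, and let all other maps except $\phi_l$ be the identity. On the input $(X_G^j,G)$, the argument of $\phi_l$ at node $r$ is

$$z(G,r,j)=\sum_v\Pi[r,v]\,\chi(X_G^j[v,:])=\frac{B\eta}3\Big(\mu_a^{G,r}\,\big(1,b_j(a)\big)\Big)_{a\le q}.$$

*Step 4: separation.* Let $z$ and $z'$ be vectors of this form, with indices $j\ne j'$ and arbitrary nonnegative weights $\mu,\mu'$. Since $|b_{j'}(a)|\le1$,

$$\mu_a|b_j(a)-b_{j'}(a)|\le|\mu_ab_j(a)-\mu'_ab_{j'}(a)|+|\mu_a-\mu'_a|.$$

Sum over $a$. Apply (15) on the left, and the Cauchy–Schwarz inequality to the $2q$ terms on the right. This gives

$$|z-z'|\ge\frac{B\eta\,\Gamma_\mu(s)}{192\sqrt{2q}}.\tag{17}$$

Taking $\mu'=0$ shows that (17) also holds for $z'=0$.

*Step 5: the decoder.* Given $y$, let $Z_\pm$ consist of $0$ and all vectors $z(G,r,j)$ with $y_j=\pm1$. Define

$$\phi_l(z)=\tfrac12\big(\operatorname{dist}(z,Z_-)-\operatorname{dist}(z,Z_+)\big).$$

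This map is 1-Lipschitz and vanishes at $0$. By (17),

$$y_j\,\phi_l(z(G,r,j))\ge\frac{B\eta\,\Gamma_{\mu^{G,r}}(s)}{384\sqrt{2q}}.$$

Averaging over $r$, and using (16) and $q\le400t$, proves the lemma. ∎

**Proof of the remaining parts of Theorems 3.3 and 3.5.** Giving $G_i$ the features $X^i_{G_i}$ yields $\mathcal R\ge m^{-1}\sum_i\gamma_{G_i}$. This is the lower bound in (5).

Under the stated conditions on $h_0$, we have $h_*\le2h_0$ and $t\le e^{h_0}$, so $t^{-3/h_0}\ge e^{-3}$. Thus (6) follows from (5), using (4) when $\log m<h_0$.

For (iii), draw $y$ uniformly from $\{\pm1\}^{2m}$. Let $\mathcal D_y$ be the law of $(G,X_G^j,y_j)$, where $G\sim\nu$ and $j$ is uniform and independent of $G$. Lemma 3.2 provides a network with the required margins. With probability at least $1/2$, the index of a test sample does not occur in the training set. On that event, its label is independent of everything the algorithm sees. The expected error averaged over $y$ is therefore at least $1/4$, and so it is at least $1/4$ for some $y$. ∎

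### A.5 Necessity of the Degree Term

**Proof of Proposition 3.4.** Let $d=n=2k+1$ with $k\ge2$. Take $B=1$, $l=2$ and gains $(1,0,0)$. Consider the $m=2^{k^2}$ graphs formed by an arbitrary bipartite graph between two fixed sets of $k$ nodes, together with a hub adjacent to all other nodes. Give node $v\in\{1,\dots,n\}$ the feature $(v/n)e_1$, and let $N[v]$ denote its closed neighborhood.

Any map from a $\delta$-separated set containing $0$ into the ball of radius $\delta/2$ is 1-Lipschitz, and extends by Kirszbraun's theorem. We use this three times, always sending $0$ to $0$.

First, map the feature of $v$ to $e_v/(2n)$. After aggregation, the vector at $v$ has support $N[v]$. The distinct vectors that arise, together with $0$, are $1/(2n^2)$-separated.

Second, map that vector to $e_{N[v]}/(4n^2)$, using a basis indexed by node sets. After aggregation, node $v$ holds $1/(4n^2)$ times the empirical distribution of the sets $N[u]$, $u\in N[v]$. The distinct vectors that arise, together with $0$, are $1/(4n^4)$-separated.

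Only the hub has the full node set as its closed neighborhood. The distribution at $v$ gives this set mass $1/|N[v]|$, so hub vectors differ from all other vectors. The hub vector also determines the graph: nodes on opposite sides are adjacent exactly when some closed neighborhood other than the full set contains both.

Third, map the hub vectors to $\pm1/(8n^4)$ with arbitrary signs, and all other vectors to $0$. This shows that $\mathcal R\ge1/(8n^5)$.

A uniform allocation gives $\Gamma_G(s)\le e^{-s/n}$. The supposed bound therefore implies $1/(8n^5)\le C\exp(-ck^2/(nh'))$, which forces $h'\ge cn/\log n$. ∎

### A.6 Details of the Examples

**Proof of Proposition 4.1.** We have $|\Gamma_p(s)-\Gamma_{p'}(s)|\le|p-p'|_1$, and walks longer than $l$ have total weight $(4\mathcal C)^{l+1}/(1-4\mathcal C)$. It therefore suffices to consider a row $p$ of $(I-\mathcal CA)^{-1}$ on $K_5$, on $\mathbb Z^2$ and on the 4-regular tree. In each case, $|p|_1=1/(1-4\mathcal C)$.

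*Clique.* By (4) and a uniform allocation, $e^{-s}|p|_1\le\Gamma_p(s)\le e^{-s/5}|p|_1$.

*Lattice.* The ball of integer radius $R\ge1$ has between $R^2$ and $5R^2$ nodes. Each of them has $p_v\ge\mathcal C^R$, and the mass outside the ball is at most $(4\mathcal C)^R|p|_1$. Every allocation gives some node of the ball at most $s/R^2$. Using also the uniform allocation on the ball, we get

$$\mathcal C^Re^{-s/R^2}\le\Gamma_p(s)\le|p|_1\big(e^{-s/(5R^2)}+(4\mathcal C)^R\big).$$

Take $R=\lceil s^{1/3}\rceil$.

*Tree.* The polynomial defining $\zeta$ is positive at $0$ and negative at $1/3$, so $0<\zeta<1/3$. The vector $p_v=\zeta^{\operatorname{dist}(r,v)}/(1-4\mathcal C\zeta)$ solves $p=e_r+\mathcal CAp$, and the bounded solution is unique because $4\mathcal C<1$. There are $4\cdot3^{k-1}$ nodes at distance $k\ge1$. Hence the $i$-th largest entry of $p$ is $\Theta(i^{-\beta})$.

Among the $2\lceil s\rceil$ largest entries, at least half receive an allocation of at most one. This gives $\Gamma_p(s)=\Omega(s^{1-\beta})$. Conversely, let $N=s/\beta$, and allocate $\beta\log^+(N/i)$ to the $i$-th largest entry. The total is at most $\beta\int_0^N\log(N/x)\,dx=s$, so

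$$\Gamma_p(s)=O\Big(\sum_i\min\{i^{-\beta},N^{-\beta}\}\Big)=O(s^{1-\beta}).$$

The last column of the table follows from (6) in setting 3 of Theorem 3.5. ∎
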